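# Tight Lower Bounds for Solving Linear Inequalities by Bound Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shortest refutations in the bound propagation algorithm of Korovin and Voronkov. For every positive propagation depth, the best strategy needs exactly $2^{n-1}-1$ resolution steps on the worst unsatisfiable system in $n$ variables. It needs $2^{\Omega(n)}$ steps on explicit systems with at most three variables per inequality, which Fourier-Motzkin elimination refutes with $O(n^2)$ resolvents in every variable order. On these systems, an extension with restarts and a store of $s$ lemmas, where $1\le s\le n/\log n$, needs $2^{\Theta(n/s)}$ steps. Whatever $s$ is, some state must hold $\Omega(n)$ derived inequalities with $\Omega(n)$ variables each.

## 1 Introduction

A number of methods for linear inequalities try to avoid the growth of Fourier-Motzkin elimination (see [16]) by deriving inequalities only when a search calls for them. They include conflict resolution [10], GDPLL [12], FMplex [14] and the bound propagation algorithm BPA of Korovin and Voronkov [11]. BPA chooses its variable order dynamically, propagates bounds to a depth $D$ fixed by the user, and holds at most $2n+1$ derived inequalities when there are $n$ variables. Cheung [3] reformulated it and showed that its worst-case running time is exponential in $n$.

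BPA leaves many choices open, so one may hope that good heuristics, deep propagation or a small lemma store make it efficient. We measure how much they can achieve. All our lower bounds hold for every choice of variables, values and conflicts, and for every $D$. Propagation is not charged for.

1. For $D\ge1$, every unsatisfiable system in $n$ variables has a BPA refutation with at most $2^{n-1}-1$ resolution steps. Some system of $n+1$ inequalities needs that many (Theorem 5.1).
2. For an odd prime $n$, consider the system
$$2x_v-x_{v+1}-x_{v^{-1}}-1\ge0\qquad(v\in\mathbb Z_n),\tag{1}$$
where $0^{-1}=0$. BPA needs $2^{\Omega(n)}$ resolution steps to refute it. Plain Fourier-Motzkin elimination derives at most $n(n-1)/2$ resolvents in any order (Theorem 5.3).
3. Extend BPA by restarts and a store of $s$ lemmas, in which the lemmas justifying current bounds must be kept (Definition 6.1). For $1\le s\le n/\log n$, the shortest refutation of (1) then has $2^{\Theta(n/s)}$ resolution and learning steps (Corollary 6.5).
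4. Every refutation of (1) by resolution, by BPA or by this extension holds, at some moment, $\Omega(n)$ derived inequalities with $\Omega(n)$ variables each (Theorem 7.2). So the linear number of inequalities in [11] is optimal up to a constant factor, and so is the quadratic number of coefficients.

The proofs use *averaging systems*, which say that every vertex of a digraph has a value above an average of the values of its successors. For each such system we determine the least number of BPA resolution steps, up to a factor $O(n)$, in terms of the cycle rank of the digraph.

Readers who know automata theory will recognise state elimination here. Ehrenfeucht and Zeiger [6] proved an exponential lower bound for regular expressions describing walks in a complete digraph. Carter, Ferrante and Thomborson [2] proved one for node splitting in flow graphs. The use of cycle rank, separators and expanders for such bounds is due to Gruber and Holzer [8], building on Eggan [5] and McNaughton [13]. We borrow that plan. Our task is to carry it out for refutations in which a single inference can summarise arbitrarily much propagation, and in which lemmas can be reused.

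Section 2 recalls BPA and some graph theory. Section 3 introduces averaging systems and proves the main structural theorem. Section 4 applies it to BPA, and Section 5 gives the examples. Sections 6 and 7 treat learning and memory. Three proofs are placed in appendices.

## 2 Preliminaries

Inequalities have the form $q\ge0$, where $q$ is a linear term with rational coefficients. We identify positive multiples of an inequality and write $\bot$ for $-1\ge0$. If $x$ has coefficients of opposite signs in $I$ and $J$, their *resolvent* $I\otimes_xJ$ is the positive combination in which $x$ cancels. A *bound* on a literal $l$, that is, on $x$ or $-x$, is an inequality $l+c\ge0$. A *decision* $x=c$ consists of the two *decision bounds* $x-c\ge0$ and $-x+c\ge0$. Logarithms are binary.

**DEFINITION 2.1 (Collapsing Inequality)** A *bound-resulting inference* takes an inequality, called its *reason*, and cancels all or all but one of its literals. Each literal is cancelled by adding a multiple of a bound on the complementary literal. A *propagation tree* is a tree of such inferences in which every bound used is a decision bound or the conclusion of a child. The conclusion of the tree is a positive combination of reasons and decision bounds. Omitting the decision bounds from this combination gives the *collapsing inequality* of the tree. □

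This is the inequality constructed in the proof of Theorem 3.4 of [11] and used by BPA.

A state of BPA on input $\mathcal L$ has a stack of decisions and propagated bounds, and possibly a *conflict inequality*. A decision on $x$ carries at most two *bounding inequalities*: $L_x$, which contains $x$, and $U_x$, which contains $-x$. When there is no conflict, three rules apply.

- **Bound Propagation (BP).** Push a bound that is consistent with the stack and not implied by it. The bound must be derived from the stack with reasons in $\mathcal L$, and its propagation tree must have depth at most $D$.
- **Decide.** Take a variable $x$ whose value is not yet fixed, and push a decision on $x$ consistent with the stack. Let $L_x$ and $U_x$ be the collapsing inequalities of the best earlier lower and upper bounds on $x$, where these exist.
- **Conflicting Bound (CB).** If one bound-resulting inference derives $\bot$ from the stack and a reason in $\mathcal L$, make the collapsing inequality of the resulting tree the conflict inequality.

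A conflict inequality $J$ contains only decided variables and is violated by their values. If $J=\bot$, the derivation ends and is called a *refutation*. Otherwise let $x$ be the most recently decided variable of $J$. Everything above the decision on $x$ is popped. Suppose that $x$ is positive in $J$; the other case is symmetric.

- **Backjump Value.** Suppose that $U_x$ is absent or that, under the earlier decisions, some value of $x$ satisfies both $J$ and $U_x$. Set $L_x:=J$, give $x$ a value satisfying its bounding inequalities, and clear the conflict.
- **Backjump Conflict.** Otherwise, replace the conflict inequality by $J\otimes_xU_x$ and pop the decision on $x$.

**DEFINITION 2.2 (Cost)** A *resolution step* is an application of Backjump Conflict (the rules LBBC and UBBC of [11]). The *cost* of a BPA refutation is its number of resolution steps. □

Our digraphs have no loops. For a set $X$ of vertices, $\partial X$ is the set of vertices outside $X$ that are successors of a vertex in $X$.

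**DEFINITION 2.3 (Cycle Rank [5, 7])** The *cycle rank* $r(G)$ of an acyclic digraph is $0$. If $G$ is strongly connected with at least two vertices, then $r(G)=1+\min_v r(G-v)$. In general, $r(G)$ is the largest cycle rank of a strongly connected component. □

It follows from the definition that deleting a vertex lowers the cycle rank by at most one. The complete digraph on $n+1$ vertices has cycle rank $n$.

Call an undirected graph *$k$-separable* if, for every set $M$ of its vertices, one can delete at most $k$ vertices so that every remaining component contains at most $|M|/2$ members of $M$. We use three standard facts (see [4, Chapter 7]):

- trees are $1$-separable;
- graphs of treewidth less than $k$ are $k$-separable;
- outerplanar graphs have treewidth at most $2$.

## 3 Averaging Systems

We begin with the smallest interesting case.

**EXAMPLE 3.1** Consider the inequalities
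$$I_1:\ 2x_1-x_2-x_3-1\ge0,\qquad I_2:\ 2x_2-x_1-x_3-1\ge0,\qquad I_3:\ 2x_3-x_1-x_2-1\ge0.$$
After the decisions $x_1=0$ and $x_2=0$, inequality $I_3$ gives $x_3\ge1/2$, which conflicts with $I_2$. The collapsing inequality $x_2-x_1-1\ge0$ becomes $L_{x_2}$, and we set $x_2=1$. Now $I_3$ gives $x_3\ge1$, which conflicts with $I_1$ and yields $x_1-x_2-1\ge0$. One resolution step derives $\bot$. The variable $x_3$ had to be eliminated twice. □

**DEFINITION 3.2 (Averaging System)** A *row* is an inequality
$$x_v-\sum_{w\in B}p_wx_w-c\ge0,\qquad v\notin B,\quad p_w>0,\quad\sum_{w\in B}p_w=1,\quad c>0.$$
If $J$ is this row, its *head* is $h(J)=v$ and its *body* is $B(J)=B$. Let $G=(V,E)$ be a strongly connected digraph with at least two vertices. An *averaging system on $G$* consists of one row $I_v$ for each $v\in V$, with head $v$ and with the successors of $v$ as its body. □

One inference rule on rows covers both resolution and the extraction of collapsing inequalities.

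**DEFINITION 3.3 (Collapse)** Take a finite rooted tree labelled by rows, called *premises*. Rows may be repeated, but the heads of the children of any node must be distinct members of the body of that node. Starting from the root, scale each child so that its head cancels the corresponding term of its scaled parent. The sum of all the scaled rows is called their *collapse*. □

Let $v$ be the head of the root. Let $Q$ consist of the vertices that lie in the body of some node without being the head of a child of that node. The coefficients of the variables in a row sum to zero. Hence the collapse has the form
$$x_v-\sum_{w\in Q}q_wx_w-c\ge0,\qquad q_w>0,\quad\sum_{w\in Q}q_w=1,\quad c>0.$$
If $Q\ne\{v\}$, this is a positive multiple of a row with head $v$ and body $Q\setminus\{v\}$. If $Q=\{v\}$, it is $\bot$, and we give this occurrence of $\bot$ the head $v$ and the empty body.

**LEMMA 3.4** A resolvent of two rows is a collapse of these rows. If all reasons in a propagation tree are rows, then its collapsing inequality is a collapse of these reasons.

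*Proof* The variable resolved upon is the head of one row and lies in the body of the other. This gives a tree with two nodes.

Now consider a propagation tree with $m$ inferences. Each of its $m-1$ edges passes a bound on a literal $l$ from an inference whose reason contains $l$ to an inference whose reason contains the complement of $l$. So the variable of $l$ is the head of one reason and lies in the body of the other. Direct the edge from the body to the head.

In a single inference, each literal of the reason accounts for at most one edge. Thus every node has at most one incoming edge, and its outgoing edges correspond to distinct members of its body. A tree oriented in this way has exactly one node without an incoming edge, and all edges point away from that node. Take it as the root.

In the linear combination defined by the propagation tree, the two literals matched by an edge cancel. So the multipliers of the reasons agree with Definition 3.3, up to a common positive factor. □

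**LEMMA 3.5** Every collapse $K$ has the following properties.

1. $h(K)$ is the head of a premise.
2. Every vertex in the body of a premise lies in $B(K)$ or is the head of a premise.
3. Suppose that a set $C$ contains the head of a premise and is disjoint from $B(K)\cup\{h(K)\}$. Then some premise has its head in $C$ and its body disjoint from $C$.

*Proof* The root gives (1). A vertex in the body of a node is the head of a child or lies in $Q\subseteq B(K)\cup\{h(K)\}$. This gives (2). Applied to a deepest node whose head is in $C$, it also gives (3). □

**DEFINITION 3.6 (Collapse Refutation)** A *collapse refutation* of an averaging system is a sequence of *lines*. It starts with the input rows and continues with *derived* lines, each a collapse of earlier lines. The last line is $\bot$. The same row may occur as several lines.

The *graph* of the refutation has the derived lines as vertices and joins each of them to its derived premises. A derived line with head $v$ is *basic* if the input line $I_v$ is one of its premises. □

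We say that a line $J$ *closes* a set $C\subseteq V$ if $h(J)\in C$ and $B(J)\cap C=\emptyset$. In this case, let $\Pi(J,C)$ be the least set of lines that contains $J$ and, with each line, contains all its premises whose heads are in $C$. The final $\bot$ closes $V$. An input line cannot close a strongly connected set with two or more vertices.

**LEMMA 3.7 (Restriction)** Let $J$ close a strongly connected set $C$, and let $\emptyset\ne C'\subseteq C$. Then some $J'\in\Pi(J,C)$ closes $C'$, and $\Pi(J',C')\subseteq\Pi(J,C)$.

*Proof* Write $\Pi=\Pi(J,C)$. We first observe the following.

(∗) If $K\in\Pi$ and $w\in B(K)\cap C$, then $w$ is the head of a premise of some line of $\Pi$ later than $K$.

Indeed, $\Pi$ contains a chain from $K$ to $J$ in which each line is a premise of the next. The vertex $w$ is in the first body of this chain and not in the last. Apply Lemma 3.5(2) where it disappears.

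Let $R\subseteq C$ be the set of heads of the lines in $\Pi$. If $v\in R$, then repeated use of Lemma 3.5(1) gives $I_v\in\Pi$. By (∗), every successor of $v$ in $C$ is then in $R$. Since $C$ is strongly connected, $R=C$.

If $h(J)\in C'$, take $J'=J$. Otherwise, since $R=C$, some line of $\Pi$ has a premise with head in $C'$. Let $K$ be the last such line. Either $K=J$ or $K$ is a premise of a later line of $\Pi$, so $h(K)\notin C'$. By (∗) and the choice of $K$, we also have $B(K)\cap C'=\emptyset$. By Lemma 3.5(3), some premise $J'$ of $K$ closes $C'$. It belongs to $\Pi$, and the inclusion follows from $C'\subseteq C$. □

**THEOREM 3.8 (Cycle Rank)** Suppose that an averaging system on $G$ has a collapse refutation with $m$ basic lines and a $k$-separable graph. Then
$$r(G)\le k(1+\log m).$$

*Proof* Let $J$ close a strongly connected set $C$ with $|C|\ge2$, and let $M$ be the set of basic lines in $\Pi(J,C)$. The line $J$ is derived. Following premises with head $h(J)$ back to the input shows that $M\ne\emptyset$. We prove $r(G[C])\le k(1+\log|M|)$ by induction on $|M|$. The theorem follows by taking $J=\bot$ and $C=V$.

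Choose a set $Z$ of at most $k$ derived lines whose deletion leaves at most $|M|/2$ members of $M$ in each component of the graph. Delete the heads of these lines from $G[C]$. Let $C'$ be any strongly connected component of the remainder with $|C'|\ge2$, and take $J'$ from Lemma 3.7.

The derived lines of $\Pi(J',C')$ form a connected subgraph. They avoid $Z$, because their heads are in $C'$. The basic lines among them belong to $M$, so there are at most $|M|/2$ of these. By induction, $r(G[C'])\le k\log|M|$. Components with one vertex have cycle rank $0$, and we deleted at most $k$ vertices. Hence $r(G[C])\le k+k\log|M|$. □

## 4 Shortest BPA Refutations

Throughout this section, $G$ has $n$ vertices and cycle rank $r$.

**THEOREM 4.1 (Lower Bound)** For every $D$, every BPA refutation of an averaging system on $G$ has cost at least $2^{r-1}-1$.

*Proof* Let the cost be $t$. Every conflict or bounding inequality originates either as a collapsing inequality or as the resolvent of a resolution step. A resolution step removes both its premises from the state, so each occurrence of an inequality is used in at most one such step.

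The occurrences that contribute to the final $\bot$ therefore form a binary tree with at most $t$ resolvents and at most $t+1$ leaves. The leaves are collapsing inequalities whose reasons are input rows. By Lemma 3.4 we obtain a collapse refutation whose graph is this tree, and only its leaves can be basic. Theorem 3.8 with $k=1$ gives $r\le1+\log(t+1)$. □

The same proof bounds the number of resolvents in any tree-like resolution refutation, even one that resolves upon a variable many times along a branch.

For upper bounds, fix a sequence $y_1,\dots,y_n$ of the variables. Call a resolution tree *ordered* if every resolvent is taken upon the last variable of both its premises.

**LEMMA 4.2** Let $T$ be an ordered resolution tree deriving $\bot$ from an arbitrary system $\mathcal L$. For every $D$ there is a BPA refutation of $\mathcal L$ whose cost is at most the number of resolvents in $T$. If $D\ge1$, resolvents of two leaves need not be counted.

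*Proof* Let $J$ label a node of $T$. Suppose that there is no conflict and that the stack consists only of decisions on $y_1,\dots,y_k$. Suppose also that these decisions assign all variables of $J$, violate $J$, and do not assign the variable resolved upon at this node. We show by induction that BPA can make $J$ the conflict inequality without altering these decisions. The lemma is the case of the root with $k=0$.

If the node is a leaf, apply CB. Otherwise $J=L\otimes_yU$, where $y=y_m$ with $m>k$, and $y$ is positive in $L$. Decide $y_{k+1},\dots,y_{m-1}$ arbitrarily. Now $L$ and $U$ say that $y\ge a$ and $y\le b$. Since $J$ is violated, $a>b$.

Decide $y=b$. This decision has no bounding inequalities. As $T$ is ordered, the induction hypothesis applies to $L$ and makes it the conflict inequality. Apply Backjump Value, setting $L_y=L$ and $y=a$. The stack again consists only of decisions, and the induction hypothesis makes $U$ the conflict inequality. One resolution step gives $J$.

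If $L$ and $U$ are leaves and $D\ge1$, do not decide $y$. Propagate $y\ge a$ from $L$ and apply CB with reason $U$. The collapsing inequality is $J$. □

Next we describe Fourier-Motzkin elimination on an averaging system, in an elimination order $v_1,\dots,v_n$. Put $I_v^0=I_v$. For $v=v_j$ and $1\le i<j$, put
$$I_v^i=\begin{cases}I_v^{i-1}\otimes_{x_{v_i}}I_{v_i}^{i-1}&\text{if }v_i\in B(I_v^{i-1}),\\ I_v^{i-1}&\text{otherwise.}\end{cases}\tag{2}$$
The next lemma is the usual description of fill in Gaussian elimination [15].

**LEMMA 4.3** The body of $I_v^i$ consists of the vertices outside $\{v,v_1,\dots,v_i\}$ that can be reached from $v$ by a path with all inner vertices in $\{v_1,\dots,v_i\}$. For $i<n-1$ the inequality $I_v^i$ is a row with head $v$, and $I_{v_n}^{n-1}=\bot$. In every order, Fourier-Motzkin elimination derives at most $n(n-1)/2$ resolvents.

*Proof* We use induction on $i$. The resolvent in (2) has head $v$ and body
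$$\big(B(I_v^{i-1})\cup B(I_{v_i}^{i-1})\big)\setminus\{v,v_i\}.$$
The description follows by splitting paths at $v_i$. Since $G$ is strongly connected, the body is empty exactly when $\{v,v_1,\dots,v_i\}=V$. At each stage, a variable is positive only in its own row. So (2) lists all resolvents of the elimination. □

**THEOREM 4.4 (Upper Bound)** For every $D$, every averaging system on $G$ has a BPA refutation of cost at most $(n-1)2^{r-1}$.

*Proof* List the vertices of a digraph recursively, as follows. Take its strongly connected components in an order in which all edges between components go forward. In each component $C$ choose a vertex $v$, minimising the cycle rank of $C-v$ if $|C|\ge2$. Put $C_v=C$, and output the list for $C-v$ followed by $v$.

Apply this to $G$ and eliminate the variables in the resulting order. The sets $C_v$ form a tree under inclusion, with root $V$. Its depth is at most $r$, because the cycle rank drops at each level.

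Every edge leaving $C_v$ ends at a vertex listed after $v$. To see this, let $C_u$ be the parent of $C_v$. The edge ends in a later component of $C_u-u$, at $u$, or outside $C_u$. In the last case we use induction from the root.

Unfold (2) into resolution trees. They are ordered with respect to the reverse of the elimination order. For $v=v_j$, let $\ell(v)$ be the number of leaves in the tree for $I_v^{j-1}$. By Lemma 4.3 and the preceding paragraph, this inequality is obtained from $I_v$ by resolving only upon vertices of $C_v\setminus\{v\}$. Hence
$$\ell(v)\le1+\sum_{u\in C_v\setminus\{v\}}\ell(u).$$
So $\ell(v_n)$ is at most the number of strictly decreasing chains of sets $C_u$ that start at $V$. A set at depth $d\ge1$ ends $2^{d-1}$ such chains. Thus $\ell(v_n)\le1+(n-1)2^{r-1}$. The tree for $\bot$ has $\ell(v_n)-1$ resolvents, and Lemma 4.2 applies. □

## 5 Examples

Consider the following averaging system on the complete digraph with vertices $0,\dots,n$:
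$$nx_v-\sum_{w\ne v}x_w-1\ge0\qquad(0\le v\le n).\tag{3}$$
Let $\mathcal K_n$ be obtained from it by substituting $0$ for $x_0$. It has $n+1$ inequalities in $n$ variables, and their sum is $\bot$.

**THEOREM 5.1 (Exact Bound)** Let $n\ge1$. If $D\ge1$, every unsatisfiable system in $n$ variables has a BPA refutation of cost at most $2^{n-1}-1$. For every $D$, every BPA refutation of $\mathcal K_n$ has cost at least $2^{n-1}-1$.

*Proof* Fourier-Motzkin elimination refutes every unsatisfiable system [16], and unfolding its refutation gives an ordered tree. The variables resolved upon along a branch are distinct. So a resolvent that has a resolvent among its premises lies at depth at most $n-2$, where the root has depth $0$. There are at most $2^{n-1}-1$ such nodes, and Lemma 4.2 gives the first claim.

A refutation of $\mathcal K_n$ can be replayed on (3), with depth limit $D+1$, after the initial decision $x_0=0$. Each conflict or bounding inequality acquires the multiple of $x_0$ that makes its variable coefficients sum to zero. In particular, none has $x_0$ as its only variable, so there is no backjump to $x_0$ and the cost is unchanged. The digraph has cycle rank $n$, and Theorem 4.1 gives the second claim. □

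For sparse examples, call a digraph on $n$ vertices an *$\alpha$-expander* if $|\partial X|\ge\alpha|X|$ whenever $|X|\le n/2$.

**LEMMA 5.2** An $\alpha$-expander on $n$ vertices has cycle rank at least $\alpha\lfloor n/2\rfloor$.

*Proof* It suffices to show that every digraph $H$ with at least $k$ vertices has a set $X$ of $k$ vertices with $|\partial X|\le r(H)$ (compare [7, Lemma 8]). Put whole strongly connected components into $X$, in reverse topological order, as long as they fit. If more vertices are needed, let $C$ be the next component. Delete from $C$ a vertex $v$ that lowers its cycle rank, and choose the remaining vertices in $C-v$ by induction. Then $\partial X$ contains at most $r(H)-1$ vertices besides $v$. □

Let $n$ be an odd prime and let $\mathcal E_n$ denote system (1). Each inequality has at most three variables, and each variable occurs in at most three inequalities. It is an averaging system on the digraph $G_n$ with edges $v\to v+1$ and $v\to v^{-1}$, loops omitted.

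**THEOREM 5.3 (Sparse Systems)** There is a constant $\alpha>0$ such that every $G_n$ is an $\alpha$-expander. For every $D$, every BPA refutation of $\mathcal E_n$ has cost at least $2^{\alpha\lfloor n/2\rfloor-1}-1$. In every variable order, Fourier-Motzkin elimination refutes $\mathcal E_n$ with at most $n(n-1)/2$ resolvents.

*Proof* Consider the $3$-regular multigraph on $\mathbb Z_n$ that joins $v$ to $v+1$, $v-1$ and $v^{-1}$. These graphs form an expander family [9, Section 2.2]. That is, for some $\varepsilon>0$ independent of $n$, every set $X$ with $|X|\le n/2$ has at least $\varepsilon|X|$ edges to its complement.

Equally many edges $v\to v+1$ enter and leave $X$, and the edges $v\to v^{-1}$ come in opposite pairs. So at least $\varepsilon|X|/2$ directed edges leave $X$, counted with multiplicity. At most two of them end at any one vertex, and we can take $\alpha=\varepsilon/4$. The other claims follow from Lemma 5.2, Theorem 4.1 and Lemma 4.3. □

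The lower bound survives the addition of the constraints $x_v\ge0$, which make unrestricted propagation run forever. The variable coefficients of a row sum to zero. So a positive combination that involves one of the added constraints cannot be $\bot$, and these constraints never contribute to the final contradiction.

## 6 Lemma Learning and Restarts

The proof of Theorem 4.1 relies on each derived inequality being used once. We now allow reuse.

**DEFINITION 6.1 (BPA with Lemmas)** The calculus BPA($s$) extends BPA by an initially empty store $\Gamma$ of at most $s$ inequalities, called *lemmas*. Lemmas may serve as reasons in BP and CB. There are three new rules.

- **Learn.** Add to $\Gamma$ the conflict inequality, a bounding inequality of the last decision, the collapsing inequality of a propagated bound on the stack, or a resolvent of two members of $\mathcal L\cup\Gamma$. Learning $\bot$ completes a refutation.
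- **Forget.** Remove a lemma that is not a reason in the propagation tree of any bound on the stack.
- **Undo.** Clear the conflict, if there is one, and pop any number of decisions and propagated bounds.

The *cost* of a refutation is the number of resolution steps plus the number of applications of Learn. □

A restart is a special case of Undo. By Lemma 3.4, a BPA($s$) refutation of an averaging system gives a collapse refutation. Each computation of a collapsing inequality or a resolvent creates a line, while copying an inequality does not. We keep only the derived lines that contribute to the final $\bot$. The graph need no longer be a tree, but the stack still limits its shape.

**LEMMA 6.2** The graph of this collapse refutation has treewidth less than $3s+12$. □

Appendix A contains the proof.

**THEOREM 6.3 (Lower Bound with Lemmas)** For all $s$ and $D$, every BPA($s$) refutation of an averaging system on $G$ has cost at least
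$$2^{\,r(G)/(3s+12)-2}-1.$$

*Proof* Let the cost be $t$. The resolvent of a resolution step is not basic, since both its premises are derived lines. Any other derived line that contributes to $\bot$ is the final line, is a premise of a resolution step, or is put into $\Gamma$ by Learn. So there are at most $2t+1$ basic lines. Lemma 6.2 and Theorem 3.8 give
$$r(G)\le(3s+12)\big(1+\log(2t+1)\big),$$
and the claim follows. □

Division by $s$ in the exponent is unavoidable, because a batch of lemmas can wait on the stack as bounding inequalities while the store is reused.

**THEOREM 6.4 (Upper Bound with Lemmas)** For $s\ge3$ and every $D$, every averaging system in $n$ variables has a BPA($s$) refutation with $O\big(s^2\,2^{n/(s-2)}\big)$ transitions. □

The construction is in Appendix B. It uses the freedom to learn resolvents of lemmas directly. The lower bound holds equally for any more restrictive learning policy.

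**COROLLARY 6.5 (Trade-off)** For $1\le s\le n/\log n$, the least cost of a BPA($s$) refutation of $\mathcal E_n$ is $2^{\Theta(n/s)}$, with constants independent of $s$ and $D$. The systems $\mathcal E_n$ have BPA($s(n)$) refutations of polynomial cost if and only if $s(n)=\Omega(n/\log n)$.

*Proof* We have $r(G_n)=\Omega(n)$, so Theorem 6.3 gives the lower bounds. Theorem 6.4 gives the upper bounds for $s\ge3$, since $s^2\le2^{2n/s}$ when $s\le n/\log n$, and a larger store need not be filled. For $s<3$ use Theorem 4.4. □

## 7 Memory

Let $K$ be a derived line of a collapse refutation. A derived line is *live at $K$* if it precedes $K$ and is a premise of $K$ or of a later line. All lines live at $K$ have to be held at the same time. Input rows are not counted, and a row that is discarded and derived again counts as a new line.

This measure applies to arbitrary resolution refutations, and to BPA and BPA($s$) for all $s$ and $D$. In these calculi, the lines live at $K$ all occur in one state, as lemmas, bounding inequalities or the conflict inequality.

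Let $F$ be a derived line, and let $\mathcal N$ be a set of earlier lines that includes the input. Let $\mathcal R$ be the least set that contains $F$ and, with each line, all its premises outside $\mathcal N$. In the collapse trees of the lines of $\mathcal R$, consider the nodes labelled by members of $\mathcal N$. List these nodes tree by tree in the order of the refutation, and by increasing depth within a tree. Let $J_1,\dots,J_m$ be their labels.

**LEMMA 7.1** Suppose that the $i$-th listed node belongs to the tree of $K$. Let $H$ consist of $h(K)$ and the heads of the lines outside $\mathcal N$ that are live at $K$. Then
$$\bigcup_{j\ge i}B(J_j)\ \subseteq\ \{h(J_j)\mid j\ge i\}\cup H\cup B(F).\qquad\square$$

Appendix C contains the proof. Part 2 of the next theorem is similar in spirit to Bonacina's bound on total space in propositional resolution [1].

**THEOREM 7.2 (Memory)** Consider any collapse refutation of an averaging system on a digraph $G$ with $n$ vertices.

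1. If every vertex has at least $d$ successors, then at least $d-1$ lines are live at some line.
2. If $G$ is an $\alpha$-expander and every vertex has at most $\alpha n/8$ successors, then at some line there are at least $\alpha n/4-1$ live lines with more than $\alpha n/8$ variables each.

*Proof* For (1), apply Lemma 7.1 with $F=\bot$, with $\mathcal N$ the input, and with $i=m$. It gives $B(J_m)\subseteq H$, so $|H|\ge d$.

For (2), let $A(J)$ be the set of vertices reachable from $h(J)$ in $G-B(J)$. Then $\partial A(J)\subseteq B(J)$. Moreover, $A(J)$ is contained in every set $X$ with $h(J)\in X$ and $\partial X\subseteq B(J)$. By Lemma 3.5(1,2), it follows that for every derived line $K$,
$$A(K)\subseteq\bigcup\{A(J)\mid J\text{ is a premise of }K\}.\tag{4}$$

Call a line *narrow* if its body has at most $\alpha n/8$ members. Let $F$ be the first narrow line with $|A(F)|>n/2$. It exists because $A(\bot)=V$, and it is derived because $A(I_v)=\{v\}$. Let $\mathcal N$ be the set of narrow lines before $F$. It includes the input. By expansion, $|A(J)|\le|B(J)|/\alpha\le n/8$ for all $J\in\mathcal N$.

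Put $X_i=\bigcup_{j\ge i}A(J_j)$. Repeated use of (4) gives $A(F)\subseteq X_1$, so $|X_1|>n/2$. Passing from $X_i$ to $X_{i+1}$ removes at most $n/8$ vertices, and $X_{m+1}=\emptyset$. Hence $3n/8<|X_i|\le n/2$ for some $i\le m$.

The set $X_i$ contains $h(J_j)$ for all $j\ge i$, and $\partial X_i\subseteq\bigcup_{j\ge i}B(J_j)$. Lemma 7.1 therefore gives $\partial X_i\subseteq H\cup B(F)$, and
$$|H|\ge\frac{3\alpha n}{8}-\frac{\alpha n}{8}=\frac{\alpha n}{4}.$$
All members of $H$ except possibly $h(K)$ are heads of live lines outside $\mathcal N$. These lines precede $F$, so they are not narrow. □

After restoring $x_0$ as in Theorem 5.1, part 1 shows that $\mathcal K_n$ needs $n-1$ derived inequalities at once. BPA never holds more than $2n+1$. Part 2 applies to $\mathcal E_n$ for large $n$. It shows that $\Omega(n^2)$ non-zero coefficients are needed at once, although the input has only $O(n)$.

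## 8 Conclusions

We determined the exact worst-case cost of the best strategy for BPA. We also gave sparse systems on which every strategy takes exponentially many steps, while Fourier-Motzkin elimination takes quadratically many. On these systems a store of $s\le n/\log n$ lemmas divides the exponent by $\Theta(s)$, and the number of inequalities held by BPA is optimal up to a constant factor among resolution and collapse refutations. Our examples are unsatisfiable and put no upper bounds on the variables. The proofs do not cover systems in which every variable is confined to a finite interval, where deep propagation alone can produce the contradiction.

## A Proof of Lemma 6.2

*Proof* Split the transitions into *moves*, each of which does at most one of three things: push a decision, pop the last decision, or derive a line. Decide first pushes the decision and then derives its bounding inequalities. A backjump first pops the later decisions one by one. Backjump Conflict then derives the resolvent and pops one more decision. A change of value counts as keeping the same decision. Number the moments between moves $0,1,\dots,N$.

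Call a line *active* if it is a lemma, the conflict inequality, or a bounding inequality of the last decision. Let $\beta_\tau$ consist of the lines active at moment $\tau$ and the line derived by the next move, if there is one. Then $|\beta_\tau|\le s+4$.

When a line is derived, all its derived premises are active. For resolvents this is immediate. For collapsing inequalities it follows from the condition on Forget. So every vertex and every edge of the graph of the refutation lies within some $\beta_\tau$.

Define a graph $T$ on the moments. Join $\tau$ to $\tau+1$. Also join $a$ to $b$ whenever a decision is pushed immediately after moment $a$ and popped immediately before moment $b$. By the stack discipline, any two of these intervals $[a,b]$ are nested or have disjoint interiors. Hence $T$ is outerplanar and has a tree decomposition with bags of size at most $3$.

We claim that, for every derived line $J$, the set $T_J=\{\tau\mid J\in\beta_\tau\}$ is connected in $T$. Let $\tau\in T_J$ be other than its least element. Then $J$ is active at $\tau$. Suppose that $\tau-1\notin T_J$. The preceding move neither derived $J$ nor copied it, since only active lines are copied. So that move popped a decision and uncovered one that has $J$ as a bounding inequality. Bounding inequalities change only while their decision is the last. Hence $J$ was active at the moment $a$ just before the matching push, and $a$ is adjacent to $\tau$. In either case $\tau$ has an earlier neighbour in $T_J$, which proves the claim.

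In every bag of the decomposition of $T$, replace each moment $\tau$ by the members of $\beta_\tau$. Since $T_J$ is connected, the bags containing $J$ form a subtree. After deleting the lines that do not contribute to $\bot$, we have a tree decomposition of the graph of the refutation with bags of size at most $3(s+4)$. □

## B Proof of Theorem 6.4

*Proof* Fix any order $v_1,\dots,v_n$ and use the rows $I_v^i$ of (2). Put
$$a=s-2,\qquad m=\lceil(n-1)/a\rceil,\qquad n_k=\min(ka,n-1),\qquad P_k=\{v_j\mid n_{k-1}<j\le n_k\}.$$

We define a procedure $\mathrm{Rows}(k,P)$, where $0\le k\le m$ and $P$ consists of at most $a$ vertices $v_j$ with $j>n_k$. It starts with no conflict, an empty store, and a stack consisting of decisions on $x_{v_n},\dots,x_{v_{n_k+1}}$, in this order. It ends with the same stack, including the bounding inequalities. At that point the inequalities $I_v^{n_k}$ for $v\in P$ are in $\mathcal L\cup\Gamma$, and $\Gamma$ contains nothing else.

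For $k=0$ there is nothing to do. For $k>0$ proceed as follows.

1. Decide the variables of $P_k$ in decreasing order of index, with arbitrary values. Call $\mathrm{Rows}(k-1,P_k)$, and then undo these decisions.
2. Using Learn and Forget, continue the elimination (2) among the rows with heads in $P_k$, replacing one row at a time. Stop when the row of each $v_j\in P_k$ is $I_{v_j}^{j-1}$.
3. For $j=n_k,\dots,n_{k-1}+1$, do the following. All variables in the body of $I_{v_j}^{j-1}$ are already decided. Decide $x_{v_j}$ with a value violating this row, and apply CB and Backjump Value. The row is now the lower bounding inequality of $x_{v_j}$. Forget it if it is in $\Gamma$.
4. The store is now empty. Call $\mathrm{Rows}(k-1,P)$.
5. For $j=n_{k-1}+1,\dots,n_k$, do the following. The decision on $x_{v_j}$ is the last one, so learn its bounding inequality $I_{v_j}^{j-1}$. Use it to replace $I_v^{j-1}$ by $I_v^j$ for each $v\in P$ in turn. Then forget it and undo the decision.

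No bound is ever propagated, so Forget is always permitted. The store holds at most $a$ current rows, one learned bounding inequality and one new resolvent. This is at most $s$ lemmas.

Each call makes two recursive calls and $O(s^2)$ other transitions. Now decide $x_{v_n}$ and call $\mathrm{Rows}(m,\{v_n\})$. It learns $I_{v_n}^{n-1}=\bot$ within $O(s^22^m)$ transitions, and $m\le n/(s-2)+1$. □

## C Proof of Lemma 7.1

*Proof* Put $W=\{h(J_j)\mid j\ge i\}\cup H$. We first prove the following.

(∗∗) If $K'\in\mathcal R$ is later than $K$, then the head of every premise $J$ of $K'$ is in $W$.

Use induction on the position of $K'$. If $J\in\mathcal N$, then $J$ labels a node listed after the $i$-th. Otherwise $J\in\mathcal R$. If $J$ precedes $K$, it is live at $K$, so $h(J)\in H$. If $J=K$, again $h(J)\in H$. If $J$ is later than $K$, apply the induction hypothesis to $J$ and use Lemma 3.5(1).

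Now let $j\ge i$ and $w\in B(J_j)$. Let $K'\in\mathcal R$ be the line whose tree contains the $j$-th listed node. We claim that $w\in W\cup B(K')$.

If $K'$ is later than $K$, this follows from Lemma 3.5(2) and (∗∗). Suppose that $K'=K$. If $w$ is the head of a child of the node, then the child is either listed later or labelled by a line outside $\mathcal N$ that is live at $K$. In both cases $w\in W$. If $w$ is not the head of a child, then $w\in B(K)\cup\{h(K)\}$. This proves the claim.

Finally, suppose that $w\in B(K')$. Follow a chain in $\mathcal R$ from $K'$ to $F$ in which each line is a premise of the next. Either $w\in B(F)$, or $w$ disappears from the body at a line later than $K$. In the second case, Lemma 3.5(2) and (∗∗) give $w\in W$. □
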